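# Reversing Separator Absorption: The Memory Needed for Collapsibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Heng, He, Sun & Guo (2025) find the minimal collapsible set of an undirected graphical model on $n$ variables by absorbing close minimal separators, with $O(n)$ words of working memory. We ask how far this memory can be reduced, and at what cost. We show that absorption, restricted to pairs within a single close separator, is a symmetric relation whose classes give exactly the non-complete maximal prime subgraphs. It follows that, for any graph in read-only storage, the minimal collapsible set and all maximal prime subgraphs can be found in polynomial time with $O(\log n)$ bits. We also prove two unconditional worst-case lower bounds for randomized algorithms with $s$ bits. Listing the discarded variables requires $\Omega(n^3/s)$ reads of the input when $\log_2 n\le s\le cn$, for a constant $c>0$. An algorithm that can only scan the edge list needs $\Omega(n^2/s)$ passes, so with $O(n)$ words separator absorption uses the optimal number of passes up to a logarithmic factor.

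## 1. Introduction

A graphical model is collapsible onto a set of variables when the fitted distribution of those variables can be computed from their marginal table and the model on their subgraph. Asmussen & Edwards (1983) expressed this property through the interaction graph. Madigan & Mosurski (1990) asked for the smallest collapsible set containing a given target, and found it for decomposable models. In general graphs the problem is tied to decomposition by complete separators (Tarjan, 1985; Leimer, 1993; Wang et al., 2011).

Heng et al. (2025) recently proposed the close minimal separator absorption (CMSA) algorithm. On a graph with $n$ vertices and $m$ edges it takes $O(nm)$ time, as do the methods of Wang et al. (2011) and Heng & Sun (2023). Its asymptotic gain is in working memory, which falls from $O(n+m)$ to $O(n)$ words. Heng et al. (2026) apply it repeatedly to find the maximal prime subgraphs. For that decomposition problem, Dahlhaus & Karpinski (1988) gave a parallel algorithm with $O(\log^2 n)$ time, which implies polylogarithmic space. Elberfeld & Schweitzer (2017) reached logarithmic space for complete separators of bounded size, by enumerating them. The known evidence that decomposition is hard comes from reductions from simplicial vertex and triangle detection, and is therefore conditional (Kratsch & Spinrad, 2006; Coudert & Ducoffe, 2018).

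This note shows that a constant number of words suffices for every graph, with no bound on the size of its separators. Absorption appears to be sequential, and it can need $n-3$ rounds even if all available separators are absorbed in each round. However, an absorption step that starts inside a close separator can always be reversed. The iteration can therefore be replaced by a connectivity question in an undirected auxiliary graph (Theorem 1). Three stages of connected component computations then give the minimal collapsible set (Theorem 2). This places both that problem and the decomposition problem in logarithmic space (Theorem 3).

We then show that saving memory must cost time. On dense graphs, an algorithm that lists the discarded variables with logarithmic memory needs $\Omega(n^3/\log n)$ steps, so it cannot improve on $O(nm)$ by more than a logarithmic factor (Theorem 4). Among algorithms that scan the edge list and keep $O(n)$ words, separator absorption is within a logarithmic factor of the fewest possible passes (Theorem 5). Both bounds hold for randomized algorithms and targets of two variables, and neither rests on a complexity hypothesis.

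## 2. Graphical models and graph representation

Let $G=(V,E)$ be a finite simple undirected graph whose vertices are classifying factors, each with at least two levels. The graphical log-linear model $\mathcal L$ has the maximal complete sets of $G$ as its generators. A set is *complete* if its vertices are pairwise adjacent; the empty set is complete.

**Remark 1.** We use the model only through Lemma 1 below. The results therefore apply also to Gaussian graphical models, which obey the same criterion (Frydenberg, 1990). Hierarchical models that are not graphical are not considered.

We write $G_X$ for the subgraph induced by $X$, and $G-X$ for $G_{V\setminus X}$. Connected components are identified with their vertex sets. The set $N(X)$ consists of the vertices outside $X$ with a neighbour in $X$, and $N[x]=N(\{x\})\cup\{x\}$. Non-adjacent vertices are always understood to be distinct. A *hole* is a chordless cycle of length at least four. A non-empty set $P$ is *prime* if $G_{P\setminus Z}$ is connected or empty for every complete set $Z$. The maximal prime sets induce the maximal prime subgraphs, also called atoms.

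For non-adjacent $x$ and $y$, let $C(x,y)$ be the component of $G-N[x]$ containing $y$, and put
$$S(x,y)=N\{C(x,y)\}.$$
This is the minimal $xy$-separator *close to* $x$ (Takata, 2010). We call any set of this form a *close separator*. There are fewer than $n^2$ of them.

As in the $O(n)$ bound for CMSA, the input is read-only and does not count as working memory. Output is write-only. A word has $O(\log n)$ bits, and *logarithmic space* means $O(\log n)$ bits in total.

## 3. Minimal collapsible sets in logarithmic space

### 3.1. Minimal collapsible set

The model $\mathcal L$ is *collapsible onto* $B\subseteq V$ if the $B$-margin of its maximum likelihood fit always equals the fit of the graphical model of $G_B$ to the marginal table.

**Lemma 1** (Asmussen & Edwards, 1983, Theorem 2.3; Heng et al., 2025, Theorem 1). *The following are equivalent:*

(i) *$\mathcal L$ is collapsible onto $B$;*

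(ii) *$N(D)$ is complete for every component $D$ of $G-B$;*

(iii) *$B$ contains a minimal $xy$-separator for all non-adjacent $x,y\in B$.*

We call such a set $B$ collapsible. Condition (ii) says that no chordless path with both ends in $B$ leaves $B$. Collapsible sets are thus closed under intersection, and each target $A$ has a smallest collapsible superset $B(A)$ (Wang et al., 2011). In graph theory it is called the monophonic convex hull of $A$ (Duchet, 1988).

Absorption algorithms enlarge $A$ by vertices on chordless paths between vertices already found. This description includes CMSA, because each vertex of a minimal $xy$-separator lies on a chordless path from $x$ to $y$. No choice of paths or separators avoids a long iteration.

**Example 1.** Let $V=\{1,\dots,n\}$, join $i$ and $j$ when $|i-j|\in\{1,3\}$, and take $A=\{1,2,3\}$. Suppose that the current set is $\{1,\dots,k\}$, with $3\le k<n$. Only $k-2$, $k-1$ and $k$ can have neighbours outside it, and the only non-adjacent pair among them is $k-2,k$. The only outside neighbour of $k-2$ is $k+1$, which is adjacent to $k$. Hence $k+1$ is the only new vertex on a chordless path between current vertices. Thus $B(A)=V$, and every absorption algorithm takes at least $n-3$ rounds.

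### 3.2. Prime sets via reversible absorption

We restrict the absorption step to pairs that lie in one close separator.

**Definition 1.** For close separators $S$ and $T$, write $S\to T$ if $T=S(a,b)$ for some non-adjacent $a,b\in S$.

If $S\to T$, then $T$ separates two vertices of $S$. Our relation is therefore contained in the crossing relation of Parra & Scheffler (1997), which is defined on the possibly exponential family of all minimal separators. We study it through holes. The link between holes and non-complete close separators goes back to Lekkerkerker & Boland (1962).

Let $H$ be a hole, and let $x\in H$ have neighbours $x^-$ and $x^+$ on $H$. The vertices of $H\setminus N[x]$ form a non-empty path. Hence $S(x,y)$ is the same for all $y\in H\setminus N[x]$, and we denote it by $S_H(x)$. The vertices $x^-$ and $x^+$ are non-adjacent, and each is adjacent to an end of this path. Therefore
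$$x^-,x^+\in S_H(x),\qquad S_H(x)\to S_H(x^-),\qquad S_H(x)\to S_H(x^+). \tag{1}$$

**Lemma 2.** *Let $a,b\in S(x,y)$ be non-adjacent. There is a hole $H$ on which $a,x,b$ are consecutive and for which $S_H(x)=S(x,y)$ and $S_H(a)=S(a,b)$. In particular, $S\to T$ implies $T\to S$.*

*Proof.* Both $a$ and $b$ have neighbours in the connected set $C(x,y)$. Take a shortest path from $a$ to $b$ with interior in $C(x,y)$. It is chordless, its interior is non-empty, and $x$ is adjacent to its ends but to no interior vertex. Adding $x$ gives a hole $H$.

Since $H\setminus N[x]\subseteq C(x,y)$, we have $S_H(x)=S(x,y)$. Since $b\in H\setminus N[a]$, we have $S_H(a)=S(a,b)$. Finally, $x$ is a neighbour of $a$ on $H$, so (1) gives $S_H(a)\to S_H(x)$. ∎

Definition 1 thus gives an undirected graph $\Gamma$ on the close separators. Its isolated vertices are the complete close separators. Call each remaining component $\mathcal S$ of $\Gamma$ a *class*, and let $W(\mathcal S)$ be the union of the separators in it.

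By (1), the separators $S_H(x)$ of a hole $H$ all lie in one class $\mathcal S$, and $H\subseteq W(\mathcal S)$. We then call $H$ a hole *of* $\mathcal S$. It is well known that a complete set cannot disconnect a hole; see, for example, Diestel et al. (2019). The next lemma extends this fact to a whole class, under a weaker assumption on the deleted set.

**Lemma 3.** *Let $\mathcal S$ be a class and $W=W(\mathcal S)$. If $Z\subseteq V$ meets every hole of $\mathcal S$ in a complete set, then $G_{W\setminus Z}$ is connected.*

*Proof.* For a hole $H$ of $\mathcal S$, the set $H\cap Z$ is empty, a single vertex or two consecutive vertices. Hence $H\setminus Z$ lies in one component of $G_{W\setminus Z}$.

Let $S\in\mathcal S$. By Lemma 2, any two non-adjacent vertices of $S$ lie on a common hole of $\mathcal S$. They are therefore not both in $Z$, and if neither is in $Z$ they are connected in $G_{W\setminus Z}$. As $S$ is not complete, $S\setminus Z$ is non-empty and lies in a single component of $G_{W\setminus Z}$.

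Now let $S\to T$. By (1), the hole given by Lemma 2 contains a non-adjacent pair from $S$ and a non-adjacent pair from $T$. It therefore meets both $S\setminus Z$ and $T\setminus Z$, so these sets lie in the same component. The result follows because $\mathcal S$ is connected in $\Gamma$. ∎

**Theorem 1.** *The map $\mathcal S\mapsto W(\mathcal S)$ is a bijection from the classes of $\Gamma$ to the non-complete maximal prime sets of $G$. Each $W(\mathcal S)$ is collapsible, and $S(x,y)\in\mathcal S$ for all non-adjacent $x,y\in W(\mathcal S)$.*

*Proof.* Put $W=W(\mathcal S)$. It is prime by Lemma 3, and it is not complete because it contains a hole.

Let $x,y\in W$ be non-adjacent, and take $Z=S(x,y)$. Then $G_{W\setminus Z}$ is disconnected. By Lemma 3, $Z$ contains non-adjacent vertices $a,b$ of some hole $H$ of $\mathcal S$. Thus $Z\to S(a,b)=S_H(a)\in\mathcal S$, and symmetry gives $Z\in\mathcal S$. In particular $Z\subseteq W$, so $W$ is collapsible by Lemma 1(iii). This also shows that $W$ determines $\mathcal S$, so the map is injective.

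Next, let $P$ be any prime set containing two non-adjacent vertices of $W$. We claim that $P\subseteq W$. Otherwise $P$ has a vertex $z$ in a component $D$ of $G-W$. The set $N(D)$ is complete, so it omits one of the two non-adjacent vertices, and it separates that vertex from $z$. This contradicts the primality of $P$ and proves the claim. In particular, $W$ is a maximal prime set.

Finally, let $P$ be a maximal prime set with non-adjacent vertices $x,y$. The set $S(x,y)\cap P$ separates $x$ from $y$ in $G_P$, so it contains a non-adjacent pair. Hence $S(x,y)$ belongs to a class $\mathcal S'$, and this pair lies in $P\cap W(\mathcal S')$. The claim gives $P\subseteq W(\mathcal S')$, and maximality gives equality. ∎

### 3.3. A three-stage algorithm

Wang et al. (2011) recover $B(A)$ from the decomposition of $G$. To work in small memory, we need a test that treats each vertex separately and involves no iteration.

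Let $U(v)$ be the union of $N[v]$ and all sets $W(\mathcal S)$ that contain $v$. Define
$$K_v(A)=\{A\cap U(v)\}\ \cup\ \bigcup_D N(D),$$
where $D$ ranges over the components of $G-U(v)$ that meet $A$.

**Lemma 4.** *For every vertex $v$:*

(i) *if $Z$ is complete and $v\notin Z$, then $U(v)\setminus Z$ lies in the component of $G-Z$ containing $v$;*

(ii) *$N(D)$ is complete for every component $D$ of $G-U(v)$.*

*Proof.* Part (i) holds because every other vertex of $U(v)$ is adjacent to $v$ or lies in a prime set with $v$.

For (ii), fix $y\in D$, so that $y\notin N[v]$. It suffices to find a connected set $D'$ containing $y$ such that $N(D')$ is a complete subset of $U(v)$ and $v\notin D'\cup N(D')$. Indeed, (i) then shows that $D'$ avoids $U(v)$. Hence $D'$ is a component of $G-U(v)$, and $D'=D$.

If $S(v,y)$ is complete, take $D'=C(v,y)$. Otherwise let $\mathcal S$ be its class and $W=W(\mathcal S)$. By Lemma 2, $v$ lies on a hole of $\mathcal S$, so $W\subseteq U(v)$ and $y\notin W$. Take $D'$ to be the component of $G-W$ containing $y$. By Theorem 1, $N(D')$ is a complete subset of $W$. Since $S(v,y)\subseteq W$, we have $D'\subseteq C(v,y)$, and so $v\notin D'\cup N(D')$. ∎

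The algorithm is as follows.

> **Algorithm 1.** Input: a graph $G$ and a target $A$.
>
> (i) For every $x$, find the components of $G-N[x]$, and hence all close separators.
>
> (ii) Find the components of $\Gamma$, and hence the sets $W(\mathcal S)$ and $U(v)$.
>
> (iii) For every $v$, find the components of $G-U(v)$. Retain $v$ if $v\in A$ or $K_v(A)$ is not complete, and discard it otherwise.

None of the component computations depends on the target.

**Example 2.** The moral graph of the Asia network, as labelled by Heng et al. (2025), has edges $at$, $tl$, $te$, $le$, $ex$, $ed$, $eb$, $db$, $ls$ and $bs$. Its only class consists of $\{b,l\}$ and $\{e,s\}$, with union $\{b,e,l,s\}$. Take $A=\{a,s\}$.

For the vertex $b$ we have $U(b)=\{b,d,e,l,s\}$. The component $\{a,t\}$ of its complement has neighbour set $\{e,l\}$. Thus $K_b(A)=\{e,l,s\}$, which is not complete, and $b$ is retained. For $d$ we have $U(d)=\{b,d,e\}$ and $K_d(A)=\{b,e\}$, so $d$ is discarded. The retained set is $\{a,b,e,l,s,t\}$.

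We now prove that the algorithm is correct and bound its memory.

**Theorem 2.** *A vertex $v\notin A$ belongs to $B(A)$ if and only if $K_v(A)$ is not complete. Hence Algorithm 1 retains exactly $B(A)$.*

*Proof.* Since $N[v]\subseteq U(v)$, we have $v\notin D\cup N(D)$ for every component $D$ of $G-U(v)$. In particular, $v\notin K_v(A)$.

Suppose that $K=K_v(A)$ is complete, and let $M$ be the component of $G-K$ containing $v$. Each $a\in A$ lies either in $K$ or in a set $D$ with $N(D)\subseteq K$ and $v\notin D$. Hence $M\cap A=\emptyset$. The set $V\setminus M$ is collapsible by Lemma 1(ii), so $v\notin B(A)$.

Conversely, suppose that $v\notin B(A)$. By Lemma 1(ii), there is a complete set $Z$, not containing $v$, such that the component $M$ of $G-Z$ containing $v$ avoids $A$.

We may assume that $Z\subseteq U(v)$. To see this, suppose that $Z$ meets a component $D_0$ of $G-U(v)$. Then $Z\subseteq D_0\cup N(D_0)$, because $Z$ is complete. The component of $G-N(D_0)$ containing $v$ therefore avoids $Z$, and so lies in $M$. By Lemma 4(ii), $N(D_0)$ is a complete subset of $U(v)$, and we may use it in place of $Z$.

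Lemma 4(i) gives $U(v)\subseteq M\cup Z$, whence $A\cap U(v)\subseteq Z$. Let $D$ be a component of $G-U(v)$ that meets $A$. It avoids $Z$, so it lies in a component of $G-Z$ other than $M$. Hence $N(D)\subseteq U(v)\setminus M\subseteq Z$. Thus $K_v(A)\subseteq Z$, and $K_v(A)$ is complete. ∎

**Theorem 3.** *For every graph $G$ and target $A$, the set $B(A)$, its complement and the list of all maximal prime sets can be computed deterministically in polynomial time with $O(\log n)$ bits of working memory. Deciding whether $v\in B(A)$ is complete for logarithmic space under $\mathrm{NC}^1$ reductions, even when $|A|=2$.*

*Proof.* Reingold (2008) proved that logarithmic space suffices to decide whether two vertices of an undirected graph are connected. We also use the standard fact that a fixed number of logarithmic-space maps can be composed in logarithmic space, by recomputing intermediate output whenever it is needed.

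Stage (i) maps $G$ to the table recording whether $w\in S(x,y)$. Each entry is found by connectivity tests in $G-N[x]$. For stage (ii), represent each close separator by the first pair $(x,y)$ that produces it. Equality of separators and adjacency in $\Gamma$ are decided by loops over a fixed number of vertices. Membership in $W(\mathcal S)$ and $U(v)$ then follows from connectivity tests in $\Gamma$, which has fewer than $n^2$ vertices. Stage (iii) needs connectivity tests in $G-U(v)$ and a loop over pairs of vertices. Each stage, and hence Algorithm 1, runs in logarithmic space and therefore in polynomial time.

By Theorem 1, stage (ii) lists the non-complete maximal prime sets. We show that every complete maximal prime set $Q\ne V$ has the form
$$Q(x,y)=\bigcap_{w\in S(x,y)\cup\{x\}}N[w].$$

First, no component $C$ of $G-Q$ has $N(C)=Q$. Suppose otherwise, and take a minimal connected set $C'\subseteq C$ in which every vertex of $Q$ has a neighbour. As $Q$ is maximal, some complete set $Z$ disconnects $G_{Q\cup C'}$. This set must contain a vertex $z\in C'$. Since $Q$ is complete, one of the resulting components, say $F$, lies within $C'$. The neighbours of $F$ in $Q\cup C'$ all lie in $Z$. Hence $C'\setminus F$ is connected, and each vertex of $Q$ with a neighbour in $F$ is adjacent to $z\in C'\setminus F$. This contradicts the minimality of $C'$.

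Now choose a component $C$ of $G-Q$ with $N(C)$ maximal under inclusion, and take $x\in Q\setminus N(C)$ and $y\in C$. Then $C=C(x,y)$ and $Q\subseteq Q(x,y)$. A vertex of $Q(x,y)\setminus Q$ would lie in a component of $G-Q$ whose neighbour set contains $N(C)\cup\{x\}$. This is impossible, so $Q=Q(x,y)$.

A complete set is a maximal prime set exactly when it is a maximal complete set and lies in no $W(\mathcal S)$. We apply this test to $V$ and to every $Q(x,y)$, and omit repetitions. All of this takes logarithmic space.

For hardness, deciding whether two vertices $x,y$ of a forest are connected is complete for logarithmic space under $\mathrm{NC}^1$ reductions (Cook & McKenzie, 1987). Attach a new leaf $x'$ to $x$. Then $x\in B(\{x',y\})$ exactly when $x$ and $y$ are connected. ∎

**Remark 2.** By pointer jumping on its configurations, a logarithmic-space computation can be run in $O(\log n)$ time on a concurrent-read exclusive-write parallel machine with polynomially many processors. Theorem 3 therefore also improves the $O(\log^2 n)$ parallel time of Dahlhaus & Karpinski (1988), at the cost of more processors.

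## 4. Lower bounds

### 4.1. A family of graphs

Both lower bounds use one construction. As in Kratsch & Spinrad (2006), the difficulty lies in deciding whether many overlapping neighbour sets are complete.

Let $I$ be a set of size $d$, and let $\xi$ be a binary array indexed by $I\times I$. Let $\mathcal R$ be a list of *rectangles* $R=I_R\times J_R$, each specified by sets $I_R,J_R\subseteq I$. The graph $G(\xi,\mathcal R)$ has $4d$ *core* vertices $x_i,x_i',y_i,y_i'$ for $i\in I$, two targets $a_1,a_2$, and a vertex $z_R$ for each rectangle. Its edges are as follows.

1. The sets $\{x_i:i\in I\}$ and $\{y_i:i\in I\}$ are complete, and both targets are adjacent to every core vertex.
2. If $\xi_{ij}=0$, the edges $x_iy_j$ and $x_i'y_j'$ are present. If $\xi_{ij}=1$, the edges $x_iy_j'$ and $x_i'y_j$ are present instead.
3. The vertex $z_R$ is adjacent to $x_i$ for $i\in I_R$ and to $y_j$ for $j\in J_R$.

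**Lemma 5.** *For $A=\{a_1,a_2\}$, the set $V\setminus B(A)$ consists of those $z_R$ for which $\xi$ vanishes on $R$.*

*Proof.* Every core vertex is a common neighbour of the non-adjacent targets, so it lies in $B(A)$. If $\xi_{ij}=1$ for some $(i,j)\in R$, then $x_i,z_R,y_j$ is a chordless path, and $z_R\in B(A)$. Otherwise the neighbours of $z_R$ form a complete set, and $V\setminus\{z_R\}$ is collapsible. ∎

Number the vertices so that each $x_i,x_i'$ and each $y_j,y_j'$ are consecutive. For fixed $\mathcal R$, the degrees do not depend on $\xi$. Moreover, each entry of the adjacency matrix, or of a sorted adjacency list, depends on at most one entry of $\xi$. This is the purpose of the primed vertices.

### 4.2. Time and memory under random access

A *probe* reads one degree, one entry of the adjacency matrix or one entry of a sorted adjacency list. An algorithm with $s$ bits of memory may compute without restriction between probes, but carries only $s$ bits from one probe to the next. It may consult a random string and a count of its probes free of charge.

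We require the algorithm to list the discarded vertices $V\setminus B(A)$, in any order and possibly with repetitions. An algorithm that reports the status of every vertex, or lists $B(A)$ in increasing order, can do this with $O(\log n)$ further bits.

**Theorem 4.** *There is a constant $c>0$ with the following property. Let $2\le n\le m\le n^2$ and $\log_2 n\le s\le cm^{1/2}$. Suppose that a randomized algorithm with $s$ bits of memory lists $V\setminus B(A)$ with probability at least $2/3$, for every graph with at most $n$ vertices and $m$ edges and every target of size two. Then in the worst case it makes at least*
$$c\,\min\left(\frac{nm}{s},\ \frac{m^{3/2}}{s^{1/2}}\right)$$
*probes. In particular, with no restriction on the number of edges, it makes $\Omega(n^3/s)$ probes for $\log_2 n\le s\le cn$.*

The proof follows the method of Borodin & Cook (1982), which divides a computation into short blocks. Sparse inputs were used in this way for Boolean matrix products by Abrahamson (1990) and Klauck et al. (2007). Here we need many rectangles such that every small selection of a prescribed size covers half of the array.

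*Proof.* Choose powers of two $d=2^\ell$ and $q=2^\kappa$ such that
$$m^{1/2}/16<d\le m^{1/2}/8,\qquad 256s\le q^2<1024s .$$
If $c\le2^{-14}$, then $q^2\le d\le n/8$.

*Step 1: the rectangles.* Let $\mathbb F$ be the field with $2^{\ell-\kappa}$ elements. Since $\ell-\kappa\ge\kappa$, there is an $\mathbb F_2$-linear surjection $\pi:\mathbb F\to\mathbb F_2^\kappa$. Put $I=\mathbb F_2^\kappa\times\mathbb F$ and
$$g_\alpha(u,w)=u+\pi(\alpha w)\qquad(\alpha\in\mathbb F).$$
Each fibre of $g_\alpha$ has $d/q$ elements. For $\alpha\ne\alpha'$, the linear map $(g_\alpha,g_{\alpha'})$ is onto $\mathbb F_2^\kappa\times\mathbb F_2^\kappa$. Hence a fibre of $g_\alpha$ meets a fibre of $g_{\alpha'}$ in $d/q^2$ elements.

Consider the $dq$ rectangles $g_\alpha^{-1}(\beta)\times g_\alpha^{-1}(\gamma)$, with $\alpha\in\mathbb F$ and $\beta,\gamma\in\mathbb F_2^\kappa$. Each has $d^2/q^2$ cells. Two with the same $\alpha$ are disjoint, and two with different $\alpha$ share $d^2/q^4$ cells. Any $q^2$ of them therefore cover at least
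$$q^2\,\frac{d^2}{q^2}-\binom{q^2}{2}\frac{d^2}{q^4}\ \ge\ \frac{d^2}{2} \tag{2}$$
cells.

Let $\mathcal R$ consist of $r=\min(dq,\lfloor n/4\rfloor)$ of these rectangles, so that $r\ge2d\ge2q^2$. The graph $G(\xi,\mathcal R)$ has $4d+2+r\le n$ vertices. Its number of edges is
$$d(d-1)+8d+2d^2+2rd/q\le13d^2\le m .$$

*Step 2: a random input.* Let the entries of $\xi$ be independent, each equal to zero with probability $\rho$, where $\rho^{d^2/q^2}=15/16$. Each rectangle contains a one with probability $1/16$. By Markov's inequality, $\xi$ vanishes on at least $r/2$ rectangles with probability at least $7/8$.

Fix the random string so that the algorithm is correct with probability at least $2/3$ over $\xi$. By Lemma 5, with probability greater than $1/2$ it is correct and lists at least $r/2$ distinct vertices.

Put $b=\lfloor r/(2q^2)\rfloor\ge1$, and suppose that the algorithm never makes more than $bd^2/4$ probes. Divide its run into $b$ consecutive blocks of at most $d^2/4$ probes. Call a block *successful* if it lists at least $q^2$ distinct vertices $z_R$ and $\xi$ vanishes on all the rectangles that it lists. With probability greater than $1/2$, some block is successful.

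*Step 3: a single block.* Fix a block and a memory state at its start. These determine a decision tree that reads at most $d^2/4$ entries of $\xi$, and whose output is determined by the leaf reached. We run this tree on $\xi$ whether or not the chosen state actually occurs.

At a leaf that lists at least $q^2$ distinct rectangles, (2) shows that they contain at least $d^2/4$ unread cells. Conditional on reaching that leaf, these cells are still independent with their original distribution. The tree is therefore successful with probability at most
$$\rho^{d^2/4}=(15/16)^{q^2/4}\le(15/16)^{64s}\le2^{-5s}.$$
There are at most $b2^s\le n2^s\le2^{2s}$ choices of block and state. Some block is thus successful with probability at most $2^{-3s}<1/2$, contradicting Step 2.

The worst-case number of probes consequently exceeds
$$\frac{bd^2}{4}\ \ge\ \frac{rd^2}{16q^2}\ \ge\ \min\left(\frac{d^3}{16q},\ \frac{nd^2}{128q^2}\right).$$
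The bounds on $d$ and $q$ give the theorem for a sufficiently small $c$. The last assertion is the case $m=n^2$. ∎

### 4.3. Passes and memory under sequential access

A graph too large for main memory may be available only as a file of edges. In a *pass*, the algorithm sees each edge once, in a fixed order that it does not control. The vertex set and target are known in advance.

**Theorem 5.** *Suppose that a randomized algorithm with $s$ bits of memory and $p$ passes lists $B(A)$, or its complement, with probability at least $2/3$ for every $n$-vertex graph, every edge order and every target of size two. Then $ps=\Omega(n^2)$.*

*Close separator absorption can be implemented with $O(n)$ words and $O(n)$ passes. For this amount of memory, its number of passes is thus optimal up to a factor $O(\log n)$.*

*Proof.* Suppose that two parties hold subsets of a $k$-element set. To decide whether the subsets are disjoint, with error probability at most $1/3$, they must exchange $\Omega(k)$ bits (Kalyanasundaram & Schnitger, 1992).

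Take $d=\lfloor(n-2)/5\rfloor$, and let the parties hold subsets of $I\times I$ with indicators $\xi$ and $\eta$. Use the $d$ rectangles $R_i=\{i\}\times\{j:\eta_{ij}=1\}$, and add isolated vertices to bring the total to $n$. By Lemma 5, the subsets are disjoint exactly when no $z_{R_i}$ lies in $B(A)$.

The second party knows the edges at the vertices $z_{R_i}$, and the first knows all other edges. Place the first party's edges first. The parties simulate the algorithm by exchanging its memory at most $2p$ times. The first party then sends $d$ bits to say which $z_{R_i}$ were written during her turns. The second party now knows the answer, so $2ps+d=\Omega(d^2)$.

For the upper bound, store the current set $B$, initially $A$, and a set of discarded vertices. The components of any induced subgraph can be found in one pass with $O(n)$ words, by merging components as edges arrive. Choose a component $D$ of $G-B$ that has not been discarded. A constant number of passes gives $N(D)$, the degrees in $G_{N(D)}$, and a non-adjacent pair $x,y\in N(D)$ if one exists.

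If there is no such pair, discard $D$. The set $V\setminus D$ is then collapsible, so $D$ avoids $B(A)$. Otherwise, compute $S(x,y)$ in three passes and add it to $B$. This separator lies in $B(A)$, and it meets $D$ because some path from $x$ to $y$ has its interior in $D$.

Each iteration absorbs or discards a new vertex, so there are at most $n$ iterations. At the end, $B$ is collapsible by Lemma 1(ii) and $A\subseteq B\subseteq B(A)$. Hence $B=B(A)$. ∎

## 5. Discussion

Heng et al. (2025) showed that close separators are enough to build the minimal collapsible set one step at a time. Theorem 1 shows that the same separators, joined by a symmetric relation, already describe the non-complete maximal prime subgraphs. The working memory can consequently fall from $O(n)$ words to a constant number, and the linear number of absorption rounds can be replaced by three stages of component computations. Theorems 4 and 5 limit the speed of small-memory methods. Since they count only accesses to the input, they apply equally to methods based on fast matrix multiplication.

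The upper and lower bounds do not meet everywhere. The logarithmic-space implementation recomputes its intermediate results, so its running time is a polynomial of high degree, and we do not propose it as a practical replacement for CMSA. We do not know whether time close to $nm$ is attainable with polylogarithmic memory, which would match Theorem 4 on dense graphs. That theorem also does not cover algorithms that list only the retained vertices in an order of their own choosing. Finally, Theorem 5 is nearly sharp at $O(n)$ words and sharp at one pass, but we have not determined the best number of passes between these extremes.

## References

Abrahamson, K. (1990). A time-space tradeoff for Boolean matrix multiplication. In *Proc. 31st IEEE Symp. Foundations of Computer Science*, 412–419.

Asmussen, S. & Edwards, D. (1983). Collapsibility and response variables in contingency tables. *Biometrika* **70**, 567–578.

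Borodin, A. & Cook, S. (1982). A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.* **11**, 287–297.

Cook, S. A. & McKenzie, P. (1987). Problems complete for deterministic logarithmic space. *J. Algorithms* **8**, 385–394.

Coudert, D. & Ducoffe, G. (2018). Revisiting decomposition by clique separators. *SIAM J. Discrete Math.* **32**, 682–694.

Dahlhaus, E. & Karpinski, M. (1988). Fast parallel decomposition by clique separators. Computer Science Report 8525, University of Bonn.

Diestel, R., Erde, J. & Weißauer, D. (2019). Structural submodularity and tangles in abstract separation systems. *J. Combin. Theory* A **167**, 155–180.

Duchet, P. (1988). Convex sets in graphs, II. Minimal path convexity. *J. Combin. Theory* B **44**, 307–316.

Elberfeld, M. & Schweitzer, P. (2017). Canonizing graphs of bounded tree width in logspace. *ACM Trans. Comput. Theory* **9**. arXiv:1506.07810.

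Frydenberg, M. (1990). Marginalization and collapsibility in graphical interaction models. *Ann. Statist.* **18**, 790–805.

Heng, P., He, S., Sun, Y. & Guo, J. (2025). Revisiting Madigan and Mosurski: Collapsibility via minimal separators. arXiv preprint.

Heng, P. & Sun, Y. (2023). Algorithms for convex hull finding in undirected graphical models. *Appl. Math. Comput.* **445**, 127852.

Heng, P., Sun, Y. & Guo, J. (2026). An efficient recursive decomposition algorithm for undirected graphs. arXiv:2602.19189.

Kalyanasundaram, B. & Schnitger, G. (1992). The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.* **5**, 545–557.

Klauck, H., Špalek, R. & de Wolf, R. (2007). Quantum and classical strong direct product theorems and optimal time-space tradeoffs. *SIAM J. Comput.* **36**, 1472–1493.

Kratsch, D. & Spinrad, J. (2006). Between $O(nm)$ and $O(n^\alpha)$. *SIAM J. Comput.* **36**, 310–325.

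Leimer, H.-G. (1993). Optimal decomposition by clique separators. *Discrete Math.* **113**, 99–123.

Lekkerkerker, C. G. & Boland, J. C. (1962). Representation of a finite graph by a set of intervals on the real line. *Fund. Math.* **51**, 45–64.

Madigan, D. & Mosurski, K. (1990). An extension of the results of Asmussen and Edwards on collapsibility in contingency tables. *Biometrika* **77**, 315–319.

Parra, A. & Scheffler, P. (1997). Characterizations and algorithmic applications of chordal graph embeddings. *Discrete Appl. Math.* **79**, 171–188.

Reingold, O. (2008). Undirected connectivity in log-space. *J. ACM* **55**, article 17.

Takata, K. (2010). Space-optimal, backtracking algorithms to list the minimal vertex separators of a graph. *Discrete Appl. Math.* **158**, 1660–1667.

Tarjan, R. E. (1985). Decomposition by clique separators. *Discrete Math.* **55**, 221–232.

Wang, X., Guo, J. & He, X. (2011). Finding the minimal set for collapsible graphical models. *Proc. Amer. Math. Soc.* **139**, 361–373.
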